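# Sliced Gromov-Wasserstein without Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Slicing compares two distributions through their one-dimensional projections. To make the Sliced Gromov-Wasserstein discrepancy invariant to rotations, Vayer et al. minimize it over orthogonal maps. This non-convex step decides which projection of one distribution faces which projection of the other. We ask what is lost when the pairing is left free, so that the problem becomes a linear transport problem between two unlabelled families of projections. In every dimension $d$, we prove that for an open dense set of measures on the ball only a constant factor is lost, whatever the second measure. Every pairing of small cost is then close to an orthogonal map, which one singular value decomposition recovers. For any well-conditioned cloud of $n$ points, symmetric or not, the loss is at most $n^{O(d)}$, and an exponent linear in $d$ is necessary. We also construct non-congruent log-concave densities with the same unlabelled projections. Finally, we obtain a lower bound on the Gromov-Wasserstein distance that uses only sorted projections and separates all non-congruent point clouds.

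## 1 Introduction

Optimal Transport (OT) compares probability distributions by the cost of moving one onto the other. When the distributions come in unrelated coordinate systems, the comparison should ignore rigid motions. The Gromov-Wasserstein distance ($GW$) [2] does so, at the price of a non-convex quadratic program.

Slicing [3] replaces a transport problem by an average of problems on the line. Vayer, Flamary, Tavenard, Chapel and Courty [1] applied it to $GW$. Their discrepancy $SGW$ is sensitive to rotations, so they also introduced $RISGW$, its minimum over orthogonal maps $\Delta$. The same outer minimization is used for the Wasserstein distance in [5] and for inner product $GW$ in [6], where the algorithmic guarantees concern critical points. It can be avoided by choosing data-dependent axes [7], or by comparing distributions of distances [2, 8]. The latter bounds are linear OT problems, but non-congruent clouds in $\mathbb R^3$ can share all their local distance distributions [9]. Finer comparisons of this kind use tuples of points [10].

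In this paper we ask whether the map $\Delta$ is needed at all. It is a particular way of transporting the sphere of directions onto itself. We replace it by an arbitrary coupling of directions and call the resulting linear problem $KSGW$. The ratio $RISGW/KSGW$ measures what is lost, and we prove three results about it.

- At a generic measure, discrete or not, the ratio is bounded uniformly in the second measure. The bound depends only on the moments of order at most $2d+1$ (Theorem 3.1).
- At every well-conditioned $n$-point cloud the ratio is at most $n^{O(d)}$, and the exponent must grow linearly with $d$ (Theorem 3.2).
- At some smooth log-concave measures it is infinite. For $d\ge3$ this can happen even when all directions give different projections (Theorem 4.1).

The closest earlier work is by Curry, Mukherjee and Turner [11]. They show that the law of the Euler curve in a random direction determines a generic simplicial complex up to an orthogonal map, and they propose this law for comparing unaligned shapes. For a point cloud, the Euler curve is the counting function of the projection. Their theorem is qualitative, and it assumes that different directions give different curves, which excludes symmetric clouds. In tomography with unknown angles, Basu and Bresler [12] treat generic planar objects, and Panaretos [14] treats two-dimensional projections of densities on $\mathbb R^3$. We borrow from [12, 13] the use of projected moments as polynomials in the direction. To our knowledge, uniqueness from unlabelled one-dimensional projections for generic measures in all dimensions is new, as are the Lipschitz estimates below.

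**Notations.** We fix $d\ge2$. The set $\mathcal P_d$ consists of the centered probability measures on the closed unit ball of $\mathbb R^d$. Any two compactly supported measures can be brought to $\mathcal P_d$ by translations and a common dilation. Two measures of $\mathcal P_d$ are *congruent* if $\nu=\Delta\#\mu$ for some $\Delta$ in the orthogonal group $\mathcal O(d)$. The covariance of $\mu$ is $\Sigma_\mu$.

The *slice* $\mu_\theta$ is the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$. We write $\sigma$ for the uniform probability on $\mathbf S^{d-1}$, $\Pi(\cdot,\cdot)$ for sets of couplings, and $W_2$ for the quadratic Wasserstein distance. We set $PW(\mu,\nu)=\min_{\Delta\in\mathcal O(d)}W_2(\Delta\#\mu,\nu)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c_d,C_d$ depend only on $d$ and may change between lines.

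## 2 Sliced Gromov-Wasserstein discrepancy

**The cost on the line.** Let $(X,Y)$ and $(X',Y')$ be independent with law $\pi$. We set
$$J(\pi)=\mathbb E\big(|X-X'|^2-|Y-Y'|^2\big)^2,\qquad GW^2(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}J(\pi).$$
On the line, the algorithm of [1] returns the smaller of the values of $J$ at the increasing and the decreasing couplings. This *sorted cost* can exceed $GW^2$, as shown in [4] and acknowledged in the notice added to [1].

Throughout the paper, $c(\alpha,\beta)$ denotes either $GW^2(\alpha,\beta)$ or the sorted cost. All results hold for both choices.

In both cases $c$ is unchanged when either argument is reflected, and $\sqrt c$ satisfies the triangle inequality. For $GW$, see [15]. For the sorted cost, let $Q$ denote a quantile function. Then $\sqrt c$ is the $L^2$ distance between the functions $(Q(u)-Q(u'))^2$, taken modulo the involution $(u,u')\mapsto(1-u,1-u')$.

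**Lemma 2.1.** *Let $\alpha,\beta$ be centered measures on $[-1,1]$ with variances $a,b$. Let $w$ be the smaller of the $W_2$ distances from $\alpha$ to $\beta$ and to the reflection of $\beta$. Then*
$$2(a+b)w^2+4(a-b)^2\le c(\alpha,\beta)\le32\,w^2. \tag{1}$$

In particular $c$ is continuous, and it vanishes exactly when $w=0$.

**Definition and basic properties.** Following [1], define
$$SGW_\Delta(\mu,\nu)=\int c(\mu_\theta,\nu_{\Delta\theta})\,d\sigma(\theta),\qquad RISGW(\mu,\nu)=\min_{\Delta\in\mathcal O(d)}SGW_\Delta(\mu,\nu).$$
If $\mu$ lives in a smaller dimension, padding it with zeros recovers the minimum over the Stiefel manifold used in [1].

On $\mathcal P_d$, $RISGW$ vanishes only for congruent measures (compare [6]). Indeed, if $SGW_\Delta(\mu,\nu)=0$, then for one choice of sign the Laplace transforms of $(\pm\Delta)\#\mu$ and $\nu$ agree on a cone of positive measure. They are analytic, so they agree everywhere.

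## 3 From rotations to couplings of directions

**A Kantorovich relaxation.** If $\theta\sim\sigma$, then $(\theta,\Delta\theta)$ is a coupling of $\sigma$ with itself. Allowing every coupling gives
$$KSGW(\mu,\nu)=\min_{\gamma\in\Pi(\sigma,\sigma)}\mathrm{cost}(\gamma),\qquad \mathrm{cost}(\gamma)=\int c(\mu_\theta,\nu_\eta)\,d\gamma(\theta,\eta).$$
Its square root is a Wasserstein pseudo-distance between the laws of the random slices $\mu_\theta$ and $\nu_\eta$. It is invariant under orthogonal maps of either argument. We will also use
$$D^2(\mu,\nu)=\min_{\gamma\in\Pi(\sigma,\sigma)}\int W_2^2(\mu_\theta,\nu_\eta)\,d\gamma ,$$
and $D$ is a pseudo-distance for the same reason.

Call $\gamma$ *oriented* if $W_2(\mu_\theta,\nu_\eta)\le W_2(\mu_\theta,\nu_{-\eta})$ almost surely. Any coupling can be oriented without changing its cost. To do so, let $s(\theta,\eta)$ be the better sign and let $e$ be an independent uniform sign. Then replace $(\theta,\eta)$ by $(e\theta,es\eta)$, which still has uniform marginals.

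Using (1) and $\int\langle\theta,v\rangle^2d\sigma=|v|^2/d$, we obtain
$$KSGW\le RISGW\le\tfrac{32}{d}PW^2,\qquad D^2\le\tfrac1d PW^2,\qquad 2\lambda D^2\le KSGW\ \text{ if }\Sigma_\mu\succeq\lambda I. \tag{2}$$
Moreover $KSGW=0$ if and only if $D=0$, that is, if and only if the two random slices have the same law.

The *gap* $\kappa(\mu)\in[1,\infty]$ is the least constant such that
$$RISGW(\mu,\nu)\le\kappa(\mu)\,KSGW(\mu,\nu)\quad\text{for all }\nu\in\mathcal P_d ,$$
with $\kappa(\mu)=\infty$ if there is none.

**Generic measures.** The moment $m_k^\mu(\theta)=\int\langle\theta,x\rangle^kd\mu(x)$ is a homogeneous polynomial of degree $k$, so it extends to complex $\theta$. We call $\mu$ *separating* if
$$M_\mu=(m_2^\mu,\dots,m_{2d+1}^\mu):\mathbb C^d\to\mathbb C^{2d}$$
is injective and has an injective differential at every $\theta\ne0$.

**Theorem 3.1 (Cheap couplings of directions are close to orthogonal maps).**

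1. *There is a polynomial $F$ in the moments of order at most $2d+1$ such that $\{\mu:F(\mu)\neq0\}$ is weakly open and dense in $\mathcal P_d$ and consists of separating measures.*
2. *Let $\mu$ be separating. There is $C<\infty$ with the following property. For every $\nu\in\mathcal P_d$ and every oriented $\gamma\in\Pi(\sigma,\sigma)$, any orthogonal polar factor $\Delta$ of $\int\eta\theta^Td\gamma$ satisfies*
$$\int|\eta-\Delta\theta|^2d\gamma\le C\,\mathrm{cost}(\gamma),\qquad SGW_\Delta(\mu,\nu)\le C\,\mathrm{cost}(\gamma).$$
*In particular $\kappa(\mu)\le C$. The same $C$ works for all measures of $\mathcal P_d$ whose moments of order at most $2d+1$ are close enough to those of $\mu$.*

*Sketch of the proof.* Every homogeneous polynomial of large degree is a polynomial in the $m_k^\mu$. A cheap coupling nearly matches these moments with those of $\nu$, so it nearly identifies the polynomials of that degree in $\theta$ with those in $\eta$. It therefore nearly preserves their reproducing kernels, and four consecutive kernels determine the inner product. Details are in Section 7. ∎

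No regularity is required of either measure. For sufficiently fine discretizations of $\mu$, the constant does not depend on the number of points.

**Point clouds.** A measure with a nontrivial symmetry is never separating. For discrete measures, genericity can be dropped. An *$n$-point cloud* is a measure $\frac1n\sum_i\delta_{x_i}\in\mathcal P_d$, with repetitions allowed.

**Theorem 3.2 (The gap on point clouds).**

1. *Let $\mu\in\mathcal P_d$ have finite support, with arbitrary weights. If $\nu\in\mathcal P_d$ and $KSGW(\mu,\nu)=0$, then $\nu$ is congruent to $\mu$.*
2. *Let $\mu$ be an $n$-point cloud with $\Sigma_\mu\succeq\lambda I$, $\lambda>0$. For every $\nu\in\mathcal P_d$,*
$$PW(\mu,\nu)\le C_d\,\lambda^{-1/2}n^{10d}\,D(\mu,\nu).$$
*Consequently $\kappa(\mu)\le C_d\lambda^{-2}n^{20d}$.*
3. *For every even $d$ and infinitely many $n$, there is an $n$-point cloud with $\Sigma_\mu\succeq I/(8d)$ and $\kappa(\mu)\ge c_d\,n^{d/8-3/2}$.*

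The upper bound does not involve the distances between the points, and $\nu$ need not be discrete.

**A lower bound for $GW$.** Weighting each measure by its own covariance turns the relaxation into a lower bound for $GW$ in $\mathbb R^d$. Set
$$\tilde\mu=\Sigma_\mu^{1/2}\#\mu,\qquad LB(\mu,\nu)=4d\,D^2(\tilde\mu,\tilde\nu).$$

**Corollary 3.3.** *We have $LB\le GW^2$ on $\mathcal P_d$. If $\mu$ is finitely supported or separating, then $LB(\mu,\nu)=0$ only when $\nu$ is congruent to $\mu$. If $\mu$ is an $n$-point cloud with $\Sigma_\mu\succeq\lambda I$, then*
$$LB(\mu,\nu)\le GW^2(\mu,\nu)\le C_d\,\lambda^{-6}n^{20d}\,LB(\mu,\nu).$$

Thus $\sqrt{LB}$ is a distance on congruence classes of finitely supported measures, in every dimension.

**Computational aspects.** Partition the sphere into $L$ cells of equal measure and diameter at most $C_dL^{-1/(d-1)}$ [18], and keep one direction per cell. Since $W_2(\mu_\theta,\mu_{\theta'})\le|\theta-\theta'|$, this changes $\sqrt{KSGW}$ and $D$ by at most $C_dL^{-1/(d-1)}$.

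Take two $n$-point clouds and the sorted cost. Projecting and sorting takes $O(Ln(d+\log n))$ operations and is done once per cloud. By formula (3) below, the $L\times L$ cost matrix takes $O(L^2n)$ operations. One linear assignment then gives the global optimum of the discretized problem in $O(L^3)$.

## 4 Measures with the same slices

The gap is not always finite. Nor is it enough that *real* directions give distinct slices, although this is the kind of assumption used for simplicial complexes in [11].

**Theorem 4.1.** *For every $d\ge2$ there are non-congruent $\mu,\nu\in\mathcal P_d$ with smooth log-concave densities and $KSGW(\mu,\nu)=0$. For $d\ge3$, the maps $\theta\mapsto\mu_\theta$ and $\eta\mapsto\nu_\eta$ can both be taken injective on the sphere.*

*Proof.* Let $f_0$ be the density proportional to $\exp(-1/(1-|x|^2))$ on the ball. Let $g\ge0$ be a nonzero smooth radial function supported in $\{|x|\le1/2\}$. For a real polynomial $p$ with no terms of degree at most one, let $\mu^p$ have density $f_0+\varepsilon\,p(-\partial)g$. For small $\varepsilon>0$ it belongs to $\mathcal P_d$. It is also log-concave, because $-\log f_0$ is strongly convex.

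The Laplace transform of $\mu^p$ is $F_0(|\xi|)+\varepsilon p(\xi)G(|\xi|)$, where $F_0$ and $G>0$ are the transforms of $f_0$ and $g$. Using the same $\varepsilon$ for two polynomials $p$ and $q$, we get:

- $\mu^p_\theta=\mu^q_\eta$ if and only if each homogeneous component of $p$ at $\theta$ equals the corresponding component of $q$ at $\eta$;
- $\mu^q=\Delta\#\mu^p$ if and only if $q=p\circ\Delta^T$.

Write $z=\xi_1+i\xi_2$, and take $p=\operatorname{Re}z^4$ and $q=|z|^2\operatorname{Re}z^2$. The map $T$ that doubles the argument of $z$ preserves $\sigma$, and $q\circ T=p$. Hence $KSGW(\mu^p,\mu^q)=0$. Since $p$ is harmonic and $q$ is not, the measures are not congruent.

For $d\ge3$, put $u_\pm=z(|\xi|^2\pm i\xi_3^2)$ and
$$p_\pm=\operatorname{Re}u_\pm+|\xi|^2\operatorname{Im}u_\pm+\sum_{j=3}^d|\xi|^{2j}\xi_j .$$
The summands have different degrees. A slice of $\mu^{p_\pm}$ therefore determines $\theta_3,\dots,\theta_d$ and $z(1\pm i\theta_3^2)$, and so it determines $\theta$.

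We have $\mu^{p_+}_\theta=\mu^{p_-}_\eta$ exactly when $\eta=T(\theta)$, where $T$ now multiplies $z$ by $(1+i\theta_3^2)/(1-i\theta_3^2)$. This twist preserves $\sigma$, so $KSGW=0$. If the measures were congruent, $T$ would be linear. But $T$ fixes $e_3$ and the equator $\{\theta_3=0\}$ without being the identity. ∎

## 5 Discussion and conclusion

The orthogonal map in $RISGW$ pairs directions, and for generic measures and well-conditioned point clouds little is lost by leaving this pairing free. In the generic case the reason is algebraic: a coupling that respects the projected moments must respect inner products. For point clouds it is geometric: the slices lie on finitely many ellipsoids, and a piece of an ellipsoid determines it.

Several points remain unsettled. We do not estimate the constant of Theorem 3.1, and the exponents in Theorem 3.2 match only up to a constant factor. The discretization above needs a number of directions exponential in $d$, and we have not tested it numerically. We also lack an exact description of the measures with finite gap. It would be interesting to know which convex bodies are determined by their unlabelled slices.

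## References

[1] T. Vayer, R. Flamary, R. Tavenard, L. Chapel, N. Courty. Sliced Gromov-Wasserstein. NeurIPS, 2019. arXiv:1905.10124, with a notice dated 2022.

[2] F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.

[3] J. Rabin, G. Peyré, J. Delon, M. Bernot. Wasserstein barycenter and its application to texture mixing. SSVM, 2011.

[4] R. Beinert, C. Heiss, G. Steidl. On assignment problems related to Gromov–Wasserstein distances on the real line. *SIAM J. Imaging Sci.*, 2023.

[5] R. Lai, H. Zhao. Multiscale nonrigid point cloud registration using rotation-invariant sliced-Wasserstein distance via Laplace–Beltrami eigenmap. *SIAM J. Imaging Sci.*, 2017.

[6] X. Gong, G. Rioux, Z. Goldfeld. Sliced inner product Gromov–Wasserstein distances. arXiv:2605.08546.

[7] Z. Heile, P. He, J. Tran, A. Wang, S. Chand. Rigid invariant sliced Wasserstein via independent embeddings. arXiv:2510.10233.

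[8] M. Piening, R. Beinert. A novel sliced fused Gromov-Wasserstein distance. arXiv:2508.02364.

[9] S. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. *Mach. Learn.: Sci. Technol.*, 2022.

[10] A. Xu, T. Wu. Distance-matrix Wasserstein statistics for scalable Gromov–Wasserstein learning. arXiv:2605.14981.

[11] J. Curry, S. Mukherjee, K. Turner. How many directions determine a shape and other sufficiency results for two topological transforms. arXiv:1805.09782.

[12] S. Basu, Y. Bresler. Uniqueness of tomography with unknown view angles; Feasibility of tomography with unknown view angles. *IEEE Trans. Image Process.*, 2000.

[13] A. Goncharov. Integral geometry and three-dimensional reconstruction of randomly oriented identical particles from their electron microphotos. *Acta Appl. Math.*, 1988.

[14] V. Panaretos. On random tomography with unobservable projection angles. *Ann. Statist.*, 2009.

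[15] S. Chowdhury, F. Mémoli. The Gromov–Wasserstein distance between networks and stable network invariants. *Inf. Inference*, 2019.

[16] M. Carrière, M. Cuturi, S. Oudot. Sliced Wasserstein kernel for persistence diagrams. ICML, 2017.

[17] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[18] P. Leopardi. Diameter bounds for equal area partitions of the unit sphere. *Electron. Trans. Numer. Anal.*, 2009.

[19] S. Axler, P. Bourdon, W. Ramey. *Harmonic Function Theory*, 2nd ed., Chapter 5. Springer, 2001.

[20] J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039.

# Supplementary materials

## 6 Proof for the cost on the line

*Proof of Lemma 2.1.* For a coupling $(X,Y)$, put $U=X-Y$ and $V=X+Y$. These variables are centered and $\mathbb E\,UV=a-b$. Expanding gives
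$$J=\mathbb E(U-U')^2(V-V')^2=2\,\mathbb E\,U^2V^2+2\,\mathbb EU^2\,\mathbb EV^2+4(a-b)^2. \tag{3}$$
The numbers $\mathbb EU^2$ and $\mathbb EV^2$ sum to $2(a+b)$. The larger is thus at least $a+b$, and the smaller is at least $w^2$. This proves the lower bound.

At the increasing coupling, $|V-V'|\le4$ gives $J\le32\,\mathbb EU^2=32W_2^2(\alpha,\beta)$. Reflecting $\beta$ gives the corresponding bound at the decreasing coupling. ∎

## 7 Proof for generic measures

The proof has three ingredients: a rigidity lemma for couplings on the sphere, an algebraic lemma, and a dimension count. Let $H_\ell$ be the space of real homogeneous polynomials of degree $\ell$, with the norm of $L^2(\sigma)$.

**Lemma 7.1 (Rigidity).** *Let $\gamma\in\Pi(\sigma,\sigma)$, $\ell_0\in\mathbb N$ and $\delta\ge0$. Suppose that for each $\ell\in\{\ell_0,\dots,\ell_0+3\}$ and each $f\in H_\ell$ there is $g\in H_\ell$ with*
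$$\|f(\theta)-g(\eta)\|_{L^2(\gamma)}\le\delta\|f\|.$$
*Then any orthogonal polar factor $\Delta$ of $B=\int\eta\theta^Td\gamma$ satisfies $\int|\eta-\Delta\theta|^2d\gamma\le C_{d,\ell_0}\delta^2$.*

*Proof.* Fix one of the four degrees. The subspaces $\{f(\theta):f\in H_\ell\}$ and $\{g(\eta):g\in H_\ell\}$ of $L^2(\gamma)$ are both isometric to $H_\ell$. Let $P,Q$ be the orthogonal projections onto them, and let $(e_i)$ be an orthonormal basis of the first. As $P$ and $Q$ have the same rank,
$$\|P-Q\|_{HS}^2=2\dim H_\ell-2\operatorname{tr}(PQ)=2\sum_i\|e_i-Qe_i\|^2\le2\delta^2\dim H_\ell .$$
The reproducing kernel of $H_\ell$ is a function $k_\ell$ of the inner product. Write $t=\langle\theta,\theta'\rangle$ and $s=\langle\eta,\eta'\rangle$. Both marginals of $\gamma$ equal $\sigma$, so $P$ and $Q$ have integral kernels $k_\ell(t)$ and $k_\ell(s)$. Hence
$$\iint|k_\ell(t)-k_\ell(s)|^2\,d\gamma\,d\gamma\le2\delta^2\dim H_\ell . \tag{4}$$

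On the sphere, $H_\ell$ is the sum of the spaces of spherical harmonics of degrees $\ell,\ell-2,\dots$. The kernels of the harmonic spaces have generating function $(1-r^2)(1-2rt+r^2)^{-d/2}$ [19]. Therefore $\sum_\ell k_\ell(t)r^\ell=(1-2rt+r^2)^{-d/2}$. The $k_\ell$ are thus Gegenbauer polynomials, and
$$(2\ell+d)\,t\,k_\ell(t)=(\ell+1)k_{\ell+1}(t)+(\ell+d-1)k_{\ell-1}(t). \tag{5}$$
By (5), a common zero of two consecutive kernels would be a zero of $k_0=1$. So $|k_{\ell_0+1}|+|k_{\ell_0+2}|$ is bounded below by a positive constant on $[-1,1]$. For $\ell=\ell_0+1$ and $\ell=\ell_0+2$, write
$$(t-s)k_\ell(t)=\big(tk_\ell(t)-sk_\ell(s)\big)-s\big(k_\ell(t)-k_\ell(s)\big)$$
and apply (5) to the first bracket. This gives
$$|t-s|\le C_{d,\ell_0}\sum_{\ell=\ell_0}^{\ell_0+3}|k_\ell(t)-k_\ell(s)| .$$
With (4), we get $\iint(t-s)^2\le C_{d,\ell_0}\delta^2$.

Finally, $\iint(t-s)^2=2/d-2\|B\|_F^2$. By Cauchy–Schwarz, the singular values $b_i$ of $B$ are at most $1/d$. Thus
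$$\int|\eta-\Delta\theta|^2d\gamma=2-2\sum_ib_i\le2-2d\sum_ib_i^2=d\iint(t-s)^2 .\qquad∎$$

The next lemma is a graded form of the usual criterion for a closed embedding.

**Lemma 7.2.** *If $\mu$ is separating, then for all large $\ell$ the products $\prod_{k=2}^{2d+1}(m_k^\mu)^{\alpha_k}$ with $\sum_kk\alpha_k=\ell$ span $H_\ell$.*

*Proof.* Let $\mathcal A=\mathbb C[\theta]$. Let $R$ be the graded subalgebra generated by the $m_k=m_k^\mu$, and let $R_+$ be its ideal of elements vanishing at $0$.

By injectivity, the only common zero of the $m_k$ is $0$. By the Nullstellensatz, the ideal they generate in $\mathcal A$ contains all forms of large degree. Induction on the degree then shows that $\mathcal A$ is a finitely generated $R$-module. The same holds for $E=\mathcal A/R$.

Let $\mathfrak m\ne R_+$ be a maximal ideal of $R$. By lying over, $\mathfrak m$ consists of the elements of $R$ vanishing at some $\theta_0\ne0$. The ideal $\mathfrak m\mathcal A$ is generated by the polynomials $m_k-m_k(\theta_0)$. Their only common zero is $\theta_0$, and their differentials span the cotangent space there. Hence $\mathfrak m\mathcal A$ is the maximal ideal of $\theta_0$, and $\mathcal A=\mathbb C+\mathfrak m\mathcal A$. It follows that $E=\mathfrak mE$, so $E_{\mathfrak m}=0$ by Nakayama's lemma.

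No maximal ideal other than $R_+$ therefore contains the annihilator of $E$. By the Nullstellensatz, a power of $R_+$ annihilates $E$, so $E$ is finite-dimensional. Being graded, it vanishes in large degrees. Taking real parts concludes the proof. ∎

*Proof of Theorem 3.1(2).* Choose $\ell_0$ such that Lemma 7.2 applies to the degrees $\ell_0,\dots,\ell_0+3$. Write $m_\mu^\alpha$ for the products in that lemma. There is $A<\infty$ such that every $f\in H_\ell$, in these four degrees, has an expansion
$$f=\sum_\alpha u_\alpha m_\mu^\alpha,\qquad\sum_\alpha|u_\alpha|\le A\|f\|.$$
Linear maps close to a surjective one are surjective, with uniformly bounded right inverses. After enlarging $A$, the same $\ell_0$ and $A$ therefore work for all measures with nearby moments.

Let $\gamma$ be oriented, and write $c=c(\mu_\theta,\nu_\eta)$. For $x,y\in[-1,1]$ and $k\ge2$ we have $|x^k-y^k|\le k|x-y|\sqrt{x^2+y^2}$. Integrate this against the increasing coupling of $\mu_\theta$ and $\nu_\eta$. Cauchy–Schwarz and (1) give, $\gamma$-almost surely,
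$$|m_k^\mu(\theta)-m_k^\nu(\eta)|\le k\,w\sqrt{a+b}\le k\sqrt c .$$
All these moments lie in $[-1,1]$, so $|m_\mu^\alpha(\theta)-m_\nu^\alpha(\eta)|\le\ell\sqrt c$.

The polynomial $g=\sum_\alpha u_\alpha m_\nu^\alpha$ belongs to $H_\ell$. Thus Lemma 7.1 applies with $\delta=A(\ell_0+3)\sqrt{\mathrm{cost}(\gamma)}$, which proves the first inequality. For the second, the triangle inequality for $\sqrt c$ and (1) give
$$SGW_\Delta(\mu,\nu)\le2\,\mathrm{cost}(\gamma)+2\int c(\nu_\eta,\nu_{\Delta\theta})\,d\gamma\le2\,\mathrm{cost}(\gamma)+64\int|\eta-\Delta\theta|^2d\gamma .\qquad∎$$

*Proof of Theorem 3.1(1).* Let $V$ be the space of tuples $M=(m_2,\dots,m_{2d+1})$ of complex forms with $\deg m_k=k$. Such a tuple can fail the separating condition in three ways.

- $M(\theta)=M(\theta')$ for linearly independent $\theta,\theta'$. Up to a common scalar, these pairs form a variety of dimension $2d-1$. Each pair imposes one nontrivial linear condition on each of the $2d$ forms.
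- $M(\theta)=M(\zeta\theta)$ with $\theta\ne0$ and $\zeta\ne1$. Then $(1-\zeta^k)m_k(\theta)=0$ for all $k$. Two consecutive powers of $\zeta$ cannot both equal $1$, so at least $d$ of the forms vanish at $\theta$. For each choice of these forms we have $d$ linear conditions, while $[\theta]$ varies in dimension $d-1$.
- $dM(\theta)v=0$ with $\theta,v\ne0$. This imposes one nontrivial linear condition on each of the $2d$ forms, while $([\theta],[v])$ varies in dimension $2d-2$.

In each case the incidence variety has dimension less than $\dim V$. All failing tuples therefore lie in the zero set of a nonzero polynomial $F$ on $V$.

The set $\{M_\mu:\mu\in\mathcal P_d\}$ has nonempty interior among real tuples. To see this, add a small polynomial of degree at most $2d+1$ to the uniform density on the ball. The map sending this polynomial to its moments of order at most $2d+1$ is a linear isomorphism. We can thus keep the mass and the mean fixed and move the other moments freely.

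Hence $F(M_{\mu_1})\ne0$ for some $\mu_1\in\mathcal P_d$. For any $\mu$, the function $t\mapsto F(M_{(1-t)\mu+t\mu_1})$ is a nonzero polynomial, which gives density. Openness follows from the weak continuity of moments. ∎

## 8 Proofs for point clouds

We store the atoms of a discrete measure as the rows of an $n\times d$ matrix.

### 8.1 Identifiability

*Proof of Theorem 3.2(1).* Write $\mu=\sum_{i=1}^na_i\delta_{x_i}$ with distinct atoms and positive weights. There is a coupling of directions under which $\mu_\theta=\nu_\eta$ almost surely. So almost every slice of $\nu$ consists of $n$ atoms with weights $a_1,\dots,a_n$. Any finite subset of the support of $\nu$ is projected injectively in almost every direction. It follows that $\nu=\sum_ia_i\delta_{y_i}$ with distinct $y_i$.

Let $\Gamma$ be the group of permutation matrices preserving the weights. Almost surely, $X\theta=PY\eta$ for some $P\in\Gamma$. By density and compactness, the sets $\Gamma X\mathbf S^{d-1}$ and $\Gamma Y\mathbf S^{d-1}$ coincide. Their support functions, which are max filters in the sense of [20], therefore agree:
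$$\max_{P\in\Gamma}|(PX)^Tv|=\max_{Q\in\Gamma}|(QY)^Tv|\qquad(v\in\mathbb R^n).$$
So $\mathbb R^n$ is covered by the zero sets of the finitely many quadratic forms $|(PX)^Tv|^2-|(QY)^Tv|^2$. One of these forms vanishes identically. The corresponding $PX$ and $QY$ have the same Gram matrix, and hence differ by an orthogonal map. ∎

### 8.2 Upper bound on the gap

We use the Carbery–Wright inequality [17]. For a nonzero polynomial $Q$ of degree at most two and a standard Gaussian vector $g$, it states that
$$\mathbb P\big(|Q(g)|\le t\,(\mathbb EQ(g)^2)^{1/2}\big)\le C\sqrt t .$$
Apply it to $g^TSg$, with $S\ne0$ symmetric. We have $\mathbb E(g^TSg)^2\ge\|S\|^2$. Also, $|g|$ is independent of $g/|g|$, and $\mathbb P(|g|^2\le2d)\ge1/2$. Hence
$$\sigma\{|\eta^TS\eta|\le t\|S\|\}\le C_d\sqrt t,\qquad\sigma\{|\langle\eta,v\rangle|\le t|v|\}\le C_dt\quad(v\neq0). \tag{6}$$
The second bound is the case $S=vv^T$. By the first, if $|\eta^TS\eta|\le u$ on a set of measure $p>0$, then $\|S\|\le C_du/p^2$.

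*Proof of Theorem 3.2(2).* Put $\delta=D(\mu,\nu)$. By Markov's inequality, the set
$$\Omega=\big\{\eta\in\mathbf S^{d-1}:\ \min_{\theta\in\mathbf S^{d-1}}W_2(\mu_\theta,\nu_\eta)\le2\delta\big\}$$
has measure at least $3/4$.

*Step 1: $\nu$ is an $n$-point cloud.* We prove that
$$PW(\mu,\nu)\le C_d\lambda^{-1/2}n^{8d}\delta. \tag{7}$$
Since $PW\le2$, we may assume $\delta\le\sqrt\lambda$.

For each $\eta\in\Omega$, sorting gives a unit vector $\theta$ and a permutation matrix $P$ with
$$|PY\eta-X\theta|\le2\delta\sqrt n .$$
We count the possible orderings, as is done in the plane in [16]. If ties are broken by index, $P$ depends only on the signs of the numbers $\langle\theta,x_i-x_j\rangle$ and $\langle\eta,y_i-y_j\rangle$. An arrangement of at most $n^2$ hyperplanes has at most $C_dn^{2d}$ faces. A single $P$ therefore works on a set $\Omega'$ of measure $p\ge c_dn^{-4d}$.

Write $PY=XB+Z$ with $X^TZ=0$. Since $X^TX\succeq\lambda nI$, each $\eta\in\Omega'$ satisfies
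$$|Z\eta|^2+\lambda n|B\eta-\theta|^2\le4\delta^2n$$
for some unit vector $\theta$. Thus, on $\Omega'$,
$$\eta^TZ^TZ\eta\le4\delta^2n,\qquad|\eta^T(B^TB-I)\eta|\le8\delta/\sqrt\lambda .$$
By (6),
$$\|Z\|\le C_d\,\delta\sqrt n/p,\qquad\|B^TB-I\|\le C_d\,\delta/(\sqrt\lambda\,p^2).$$
An orthogonal polar factor $O$ of $B$ satisfies $\|B-O\|\le\|B^TB-I\|$. Using $\|X\|_F\le\sqrt n$, we get
$$\|PY-XO\|_F\le\sqrt n\,\|B-O\|+\sqrt d\,\|Z\|\le C_d\sqrt n\,\delta/(\sqrt\lambda\,p^2).$$
This proves (7).

*Step 2: a general $\nu$ is close to an $n$-point cloud.* By (6), we can choose $\eta_1,\dots,\eta_d\in\Omega$ successively, each at distance at least $c_d$ from the span of the previous ones. Then $|v|\le C_d\max_j|\langle\eta_j,v\rangle|$ for all $v$.

Let $y$ be a random vector with law $\nu$. For each $j$ there is a set $T_j$ of at most $n$ reals with $\mathbb E\operatorname{dist}(\langle\eta_j,y\rangle,T_j)^2\le4\delta^2$. The grid
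$$\mathcal G=\{v:\langle\eta_j,v\rangle\in T_j\text{ for all }j\}$$
has at most $n^d$ points. A grid point $z$ nearest to $y$ satisfies $\mathbb E|y-z|^2\le C_d\delta^2$.

By (6) and a union bound over pairs of grid points, some $\eta_0\in\Omega$ satisfies
$$|v-v'|\le C_dn^{2d}\,|\langle\eta_0,v-v'\rangle|\qquad(v,v'\in\mathcal G).$$
Since $\eta_0\in\Omega$, there are reals $t_1,\dots,t_n$ and a uniform index $I\in\{1,\dots,n\}$, coupled with $y$, such that $\mathbb E(\langle\eta_0,y\rangle-t_I)^2\le4\delta^2$.

Let $(y',z')$ be a conditionally independent copy of $(y,z)$ given $I$. Then $\mathbb E\langle\eta_0,y-y'\rangle^2\le16\delta^2$, and
$$|y-y'|\le C_dn^{2d}\big(|\langle\eta_0,y-y'\rangle|+|y-z|+|y'-z'|\big).$$
The law $\bar\nu$ of $\mathbb E[y\mid I]$ is an $n$-point cloud, and it satisfies
$$W_2^2(\nu,\bar\nu)\le\tfrac12\mathbb E|y-y'|^2\le C_dn^{4d}\delta^2 .$$

*Step 3: conclusion.* By (2) and the triangle inequality, $D(\mu,\bar\nu)\le C_dn^{2d}\delta$. Applying (7) to $\bar\nu$ gives
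$$PW(\mu,\nu)\le PW(\mu,\bar\nu)+W_2(\bar\nu,\nu)\le C_d\lambda^{-1/2}n^{10d}\delta .$$
The bound on $\kappa(\mu)$ follows from (2). ∎

### 8.3 Lower bound on the gap

We stretch a highly symmetric cloud in two opposite ways. An orthogonal map must commit to one symmetry of the cloud, whereas a coupling may use a different symmetry in each direction.

*Proof of Theorem 3.2(3).* Write $d=2k$ and $\mathbb R^d=\mathbb C^k$. Let $N\ge3$ be odd and $\omega=e^{2\pi i/N}$. Let $\mu^0$ be uniform on the $n=kN$ points $\frac12\omega^je_l$, which form $k$ mutually orthogonal regular polygons. Its covariance is $I/(4d)$.

Let $A$ be complex conjugation, viewed as a real symmetric matrix, and put
$$\mu^\pm=(I\pm\varepsilon A)\#\mu^0 .$$
For $\varepsilon\le1/4$ these clouds belong to $\mathcal P_d$ and have covariance at least $I/(8d)$. We fix $N$ and let $\varepsilon\to0$.

*Step 1: orthogonal maps.* Let $\Delta$ be a limit point of minimizers $\Delta_\varepsilon$ for $RISGW(\mu^+,\mu^-)$. By continuity, $SGW_\Delta(\mu^0,\mu^0)=0$. So for some sign and some permutation matrix $P$, the identity $X^0\theta=\pm PX^0\Delta\theta$ holds on a set of positive measure, and hence everywhere. Thus $\pm\Delta$ permutes the atoms.

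As $N$ is odd, two atoms are orthogonal exactly when they lie in different polygons. So $\pm\Delta$ sends polygons to polygons, by maps of the form $z\mapsto\omega^jz$ or $z\mapsto\omega^j\bar z$. Consequently $\Delta^TA\Delta$ acts on each coordinate as $z\mapsto\omega^{j}\bar z$ for some $j$, and
$$\|A+\Delta^TA\Delta\|\ge\min_j|1+\omega^j|=2\sin\frac{\pi}{2N}\ge\frac2N .$$
The variances of $\mu^+_\theta$ and $\mu^-_{\Delta_\varepsilon\theta}$ differ by $\frac{\varepsilon}{2d}\theta^T(A+\Delta_\varepsilon^TA\Delta_\varepsilon)\theta$. By (1),
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}RISGW(\mu^+,\mu^-)\ge c_dN^{-2}. \tag{8}$$

*Step 2: a coupling along orbits.* Let $G$ be the group of diagonal matrices whose diagonal entries are powers of $\omega$. It preserves $\mu^0$. The function $q(u)=u^TAu=\operatorname{Re}\sum_lu_l^2$ has average zero on every $G$-orbit.

Write $(I\pm\varepsilon A)\theta=\rho_\pm(u)\,u$ with $|u|=1$. Then $\mu^\pm_\theta$ is the dilate of $\mu^0_u$ by the factor
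$$\rho_\pm(u)=|(I\pm\varepsilon A)^{-1}u|^{-1}=1\pm\varepsilon q(u)+O(\varepsilon^2).$$
When $\theta\sim\sigma$, the resulting direction $u^\pm$ has density
$$f_\pm=(1-\varepsilon^2)^{-k}\rho_\pm^d=1\pm\varepsilon d\,q+\varepsilon^2h+O(\varepsilon^3)$$
with respect to $\sigma$, where the function $h$ is the same for both signs.

The $G$-averages of $f_+$ and $f_-$ differ by $O(\varepsilon^3)$. We can therefore couple the orbits of $u^+$ and $u^-$ so that they agree with probability $1-O(\varepsilon^3)$. On a common orbit the two slices are dilates of one measure, so their $W_2$ distance is at most $\varepsilon|q(u^+)+q(u^-)|+O(\varepsilon^2)$.

Given its orbit, each of $u^\pm$ is within $O(\varepsilon)$ of uniform in total variation. Couple $q(u^+)$ and $-q(u^-)$ increasingly, conditionally on the orbit. By (1),
$$\limsup_{\varepsilon\to0}\varepsilon^{-2}KSGW(\mu^+,\mu^-)\le32\int W_2^2(S_u,-S_u)\,d\sigma(u). \tag{9}$$
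Here $S_u=q(gu)$ with $g$ uniform on $G$, and random variables stand for their laws.

*Step 3: $S_u$ is almost symmetric.* With $r_l=|u_l|$ and $\psi_l=2\arg u_l$, we have
$$S_u=\sum_{l=1}^kr_l^2\cos(\psi_l+2\pi j_l/N)\in[-1,1],$$
where the $j_l$ are independent and uniform modulo $N$. Under $\sigma$, the $\psi_l$ are independent uniform angles. They are independent of $(r_l^2)_l$, which is uniform on the simplex. Let $\chi_u$ be the characteristic function of $S_u$.

The moments of order less than $N$ of each summand are unchanged if its angle is made uniform on the circle. So the odd moments of $S_u$ of order less than $N$ vanish, and Taylor's formula gives
$$|\operatorname{Im}\chi_u(\xi)|\le|\xi|^N/N! . \tag{10}$$
For $|\xi|\ge N/10$, we average over the $\psi_l$ and use the Bessel function bound $|J_0(t)|\le|t|^{-1/2}$:
$$\mathbb E_\psi|\chi_u(\xi)|^2=\prod_{l=1}^k\frac1N\sum_{j=0}^{N-1}J_0\Big(2r_l^2\xi\sin\frac{\pi j}N\Big)\le\prod_{l=1}^k\frac{C}{r_l\sqrt N}. \tag{11}$$
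The function $\prod_lr_l^{-1}$ is integrable on the sphere.

Let $\Phi_u$ be the difference of the distribution functions of $S_u$ and $-S_u$. Apply Plancherel's formula, using (10) for $|\xi|\le N/10$ and (11) beyond:
$$\int\|\Phi_u\|_{L^2}^2\,d\sigma=\frac2\pi\iint\frac{|\operatorname{Im}\chi_u(\xi)|^2}{\xi^2}\,d\xi\,d\sigma\le C(e/10)^{2N}+C_dN^{-k/2-1}.$$
Moreover $W_2^2(S_u,-S_u)\le2\|\Phi_u\|_{L^1}\le2\sqrt2\,\|\Phi_u\|_{L^2}$. The right side of (9) is thus at most $C_dN^{-k/4-1/2}$.

Comparing with (8), we obtain $\kappa(\mu^+)\ge c_dN^{k/4-3/2}$ for small $\varepsilon$. Since $n=kN$ and $k=d/2$, this is the claim. ∎

## 9 Proof of the lower bound for $GW$

*Proof of Corollary 3.3.* Let $(X,Y)$ be random vectors coupling $\mu$ and $\nu$, and let $(X',Y')$ be an independent copy. The variable $\langle X,X'\rangle-\langle Y,Y'\rangle$ has conditional mean zero given either pair. Expanding the squared distances therefore gives
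$$\tfrac14J\ge\mathbb E\big(\langle X,X'\rangle-\langle Y,Y'\rangle\big)^2=\operatorname{tr}\Sigma_\mu^2+\operatorname{tr}\Sigma_\nu^2-2\|B\|_F^2,\qquad B=\mathbb E\,XY^T.$$
As a cross-covariance, $B=\Sigma_\mu^{1/2}K\Sigma_\nu^{1/2}$ with $\|K\|\le1$. Hence
$$\|B\|_F^2=\langle\Sigma_\mu^{1/2}B\Sigma_\nu^{1/2},K\rangle\le\|\Sigma_\mu^{1/2}B\Sigma_\nu^{1/2}\|_* .$$
Together with (2), this yields
$$\tfrac14J\ge\min_{\Delta\in\mathcal O(d)}\mathbb E|\Delta\Sigma_\mu^{1/2}X-\Sigma_\nu^{1/2}Y|^2\ge PW^2(\tilde\mu,\tilde\nu)\ge d\,D^2(\tilde\mu,\tilde\nu).$$
So $LB\le GW^2$.

Suppose that $LB(\mu,\nu)=0$. If $\mu$ is finitely supported, so is $\tilde\mu$. If $\mu$ is separating, then $\Sigma_\mu$ is invertible and $M_{\tilde\mu}=M_\mu\circ\Sigma_\mu^{1/2}$, so $\tilde\mu$ is separating. Theorem 3.2(1) or Theorem 3.1 then gives $\tilde\nu=\Delta\#\tilde\mu$ for some orthogonal $\Delta$.

Comparing covariances yields $\Sigma_\nu^2=\Delta\Sigma_\mu^2\Delta^T$, and so $\Sigma_\nu^{1/2}=\Delta\Sigma_\mu^{1/2}\Delta^T$. Each measure is supported on the range of its covariance. Applying pseudo-inverses therefore gives $\nu=\Delta\#\mu$.

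Finally, let $\mu$ be an $n$-point cloud with $\Sigma_\mu\succeq\lambda I$. The covariance of $\tilde\mu$ is at least $\lambda^2I$. By Theorem 3.2(2), after applying an orthogonal map to $\nu$,
$$\rho:=W_2(\tilde\mu,\tilde\nu)\le C_d\lambda^{-1}n^{10d}D(\tilde\mu,\tilde\nu).$$
Both measures lie in the unit ball, so $\|\Sigma_\mu^2-\Sigma_\nu^2\|\le2\rho$. For $S\succeq aI$ and $T\succeq0$ we have the standard bound $\|S^{1/2}-T^{1/2}\|\le a^{-1/2}\|S-T\|$. Using it twice gives $\|\Sigma_\mu^{1/2}-\Sigma_\nu^{1/2}\|\le2\lambda^{-3/2}\rho$.

Lift an optimal coupling of $\tilde\mu$ and $\tilde\nu$ to a coupling $(X,Y)$ of $\mu$ and $\nu$. Then
$$\Sigma_\mu^{1/2}(X-Y)=(\Sigma_\mu^{1/2}X-\Sigma_\nu^{1/2}Y)+(\Sigma_\nu^{1/2}-\Sigma_\mu^{1/2})Y,$$
so $\mathbb E|X-Y|^2\le9\lambda^{-4}\rho^2$. As in Section 6, $J=\mathbb E\langle U-U',V-V'\rangle^2\le32\,\mathbb E|X-Y|^2$. Combining these bounds gives $GW^2\le C_d\lambda^{-6}n^{20d}LB$. ∎
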